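\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Sharp small time approximations of Kolmogorov type for the Zakai equation with elliptic signal and bounded Lipschitz sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lanconelli and Scorolli approximated the unnormalized filtering density at a small time $T$, with error $O(T)$, by means of a Kolmogorov equation with one degenerate variable. We keep their hypotheses: a uniformly elliptic signal with regular bounded coefficients, independent observation noise, a bounded Lipschitz sensor and a bounded initial density. We show that an equation with $n$ degenerate variables, evaluated at $n$ explicit Wiener integrals of the observation, has error $O(Te^{-\gamma\sqrt n}+T^2n^{-3/2})$ for any prescribed $\gamma<\pi/\sqrt2$. The bound holds in every $L^q$ with $q<\infty$, uniformly on the whole space. For the worst case mean square error, neither the constant $\pi/\sqrt2$ nor the term $T^2n^{-3/2}$ can be improved by any method based on $n$ Wiener integrals whose weights do not depend on the sensor and the initial density. In this sense order one is optimal for every fixed $n$, while $(2/\pi^2+o(1))\log^2(1/T)$ degenerate variables are necessary and sufficient for order two.
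\end{abstract}

Key words and phrases: nonlinear filtering, Zakai equation, Kolmogorov operator, Wiener chaos, Blaschke product.

AMS 2020 classification: 60G35, 60H15, 60H35, 41A25.

\allowdisplaybreaks

\section{Introduction and statement of the main results}

This paper concerns the approximation, over a short time interval and from finitely many linear functionals of the observation, of the solution to the Zakai equation
\begin{align}\label{zakai}
u(t,x)=u_0(x)+\int_0^t\cL^{\star}u(s,x)\,ds+\int_0^th(x)u(s,x)\,dY_s,\quad t\in[0,1],\ x\in\R^d.
\end{align}
The underlying model, on a probability space $(\Omega,\mathcal F,\mathbb P)$, has two components:
\begin{itemize}
\item a \emph{signal} $dX_t=b(X_t)dt+\sigma(X_t)dB_t$ in $\R^d$, driven by a Brownian motion $B$; its generator is $\cL$, with formal adjoint $\cL^\star$;
\item a scalar \emph{observation} $Y_t=y_0+\int_0^th(X_s)ds+W_t$, where $h$ is the \emph{sensor} and $W$ is a Brownian motion independent of $(X_0,B)$.
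\end{itemize}
After normalization, $u(t,\cdot)$ is the conditional density of $X_t$ given the observation up to time $t$; see \cite{Zakai,Kunita}.

Lanconelli and Scorolli \cite{LS} proved that $u(T,x)$ is approximated with error $O(T)$, locally uniformly in $x$, by the solution of a deterministic equation of Kolmogorov type whose degenerate variable is evaluated at $Y_T-y_0$. They only ask that $h$ be bounded and Lipschitz and that $u_0$ be bounded. The faster schemes of this kind that we know of need more regularity. The spectral method of Lototsky, Mikulevicius and Rozovskii \cite{LMR} uses $n$ cosine coefficients of $dY$, and for smooth data the error due to this truncation is $O(T^{3/2}n^{-1/2})$; see also \cite[Theorem 3.3]{Lot03} and the survey \cite{Lot06}. For finite dimensional equations with smooth coefficients and commutative noise, two Wiener integrals per step give local order two and global order $3/2$; see \cite{FLO,FRS}. In a different direction, Crisan and Ortiz-Latorre \cite{CO} extend Picard's first order discretization \cite{Picard} to any order $m$, for $h\in C_b^{2m+1}$ and smooth test functions. For $m\ge2$ their scheme does not reduce the observation to finitely many linear functionals, and neither do the multiple integral expansions of \cite{BK}.

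Our contribution is to find how accurate the method of \cite{LS} can be made by adding degenerate variables, with no further regularity. We prove upper and lower bounds which hold jointly in $T$ and in the number of variables. They show that the order in $T$ can be doubled with about $(2/\pi^2)\log^2(1/T)$ variables, and in general not with fewer. We work throughout under the hypotheses of \cite{LS}.

\begin{assumption}\label{ass}\quad
\begin{enumerate}
\item The entries of $b$ and of $a:=\sigma\sigma^{\top}$ belong to $C_b^3(\R^d)$, and $a$ is uniformly elliptic.
\item $X_0$ is independent of $B$ and has a bounded density $u_0$.
\item $h$ is bounded, and Lipschitz continuous with constant $L$.
\end{enumerate}
\end{assumption}

Let $\mathbb P_1$ be the measure with density $\exp(-\int_0^1h(X_s)dW_s-\frac12\int_0^1h(X_s)^2ds)$ with respect to $\mathbb P$. Under $\mathbb P_1$ the process $Y-y_0$ is a Brownian motion independent of $X$. We write $\E_1$ for the corresponding expectation and $\|\cdot\|_q$ for the norm of $L^q(\mathbb P_1)$. Lebesgue norms of deterministic functions are denoted by $|\cdot|_p$.

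Let $V$ be an $n$-dimensional space of continuous functions on $[0,T]$, let $e=(e_1,\dots,e_n)$ be a basis of $V$ which is orthonormal in $L^2(0,T)$, and put $\eta:=\int_0^Te(s)dY_s\in\R^n$. We consider the Cauchy problem
\begin{align}\label{kolm}
\begin{cases}
\partial_tv=\cL^\star_xv-h(x)\sum_{k=1}^ne_k(t)\partial_{y_k}v,&(t,x,y)\in(0,T]\times\R^d\times\R^n,\\
v(0,x,y)=u_0(x)e^{-|y|^2/2},
\end{cases}
\end{align}
and the approximation
\begin{align}\label{uV}
u_V(T,x):=e^{|\eta|^2/2}\,v(T,x,\eta).
\end{align}
By $v$ we mean the Feynman--Kac solution \eqref{FKv} below, which always exists and is the representation used in \cite{LS} for classical solutions. If $V$ consists of the constants, a rescaling of $y$ turns \eqref{kolm}--\eqref{uV} into the approximation of \cite{LS}.

Our spaces contain polynomials, together with functions that resolve the two ends of the time interval. For $\vartheta\in[1,\pi/2]$ and an integer $J\ge1$ let
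\begin{align}\label{nodes}
\ell:=\sqrt{2\pi\vartheta J},\qquad w_{\pm j}:=\pm\big(\ell-\sqrt{2\pi\vartheta(j-1)}\big),\quad j=1,\dots,J.
\end{align}
Put $w(s):=\log\frac{s}{1-s}$, define $s_j\in(0,1)$ by $w(s_j)=w_j$, and set
\begin{align}\label{blaschke}
\cB(s):=\prod_{1\le|j|\le J}\tanh\Big(\frac{\pi}{4\vartheta}\big(w(s)-w_j\big)\Big),\qquad r_j(s):=\frac{s(1-s)\cB(s)}{s-s_j}.
\end{align}
Each $r_j$ extends continuously to $[0,1]$. Given $\varepsilon\in(0,1/2]$ and $n\ge1$, choose
\begin{align}\label{param}
\vartheta:=\Big(1-\frac\varepsilon2\Big)\frac\pi2,\qquad J:=\Big\lfloor\Big(1-\frac\varepsilon2\Big)\frac n2\Big\rfloor,\qquad M:=n-2J.
\end{align}
We let $V_n$ be spanned by the polynomials of degree less than $M$ and by the functions $t\mapsto r_j(t/T)$, $1\le|j|\le J$ (there are none if $J=0$). This space has dimension at most $n$ and does not depend on the model. The space $V_1$ consists of the constants.

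\begin{theorem}\label{upper}
Suppose that Assumption \ref{ass} holds, and let $\varepsilon\in(0,1/2]$ and $q\in[1,\infty)$. There are constants $C$ and $\kappa$, depending only on $\varepsilon,q,d,a,b$ and on upper bounds for $|h|_\infty$ and $L$, such that for all $T\in(0,1]$, $n\ge1$ and $x\in\R^d$
\begin{align}\label{main}
\|u(T,x)-u_{V_n}(T,x)\|_q\le C\,(\Gamma_{3T}*u_0)(x)\Big(Te^{-(1-\varepsilon)\pi\sqrt{n/2}}+\frac{T^2}{n^{3/2}}\Big).
\end{align}
Here $\Gamma_t$ is the centered Gaussian density with covariance $\kappa tI$, so that $\Gamma_{3T}*u_0\le|u_0|_\infty$.

If in addition $h\in C^2_b(\R^d)$ and $u_0$ is Lipschitz, then, with $C'$ depending also on $h$ and $u_0$,
\begin{align}\label{smooth}
\sup_{x\in\R^d}\|u(T,x)-u_{V_n}(T,x)\|_q\le C'\Big(T^{3/2}e^{-(1-\varepsilon)\pi\sqrt{n/2}}+\frac{T^2}{n^{3/2}}\Big).
\end{align}
\end{theorem}

The bound \eqref{main} is sharp already for a Brownian signal. Let $\mathcal M$ be the class of models with $d=1$, $b=0$, $\sigma=1$, $|h|_\infty\le1$, $L\le1$ and $u_0$ a bounded probability density. Define
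\begin{align*}
\err_n(T):=\inf_{e\in L^2(0,T)^n}\ \sup_{(h,u_0)\in\mathcal M}\ \inf_{\Phi}\ \frac1{|u_0|_\infty}\Big\|u(T,0)-\Phi\Big(\int_0^Te(s)dY_s\Big)\Big\|_2,
\end{align*}
where $\Phi:\R^n\to\R$ is any Borel function, possibly depending on the model.

\begin{theorem}\label{lower}
There are absolute constants $c_0,C_0>0$ such that for all $T\in(0,1]$ and $n\ge1$
\begin{align*}
\err_n(T)\ge c_0\Big(Tn^{-C_0}e^{-\pi\sqrt{n/2}}+\frac{T^2}{n^{3/2}}\Big).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor}
For each fixed $n$ we have $\err_n(T)\asymp T$. If $n_r(T)$ is the least $n$ such that $\err_n(T)\le T^r$, then, as $T\to0$,
\begin{align*}
n_r(T)\sim\frac{2(r-1)^2}{\pi^2}\log^2\frac1T\quad\text{for }1<r\le2,\qquad
n_r(T)\asymp T^{-2(r-2)/3}\quad\text{for }r>2.
\end{align*}
\end{corollary}

\begin{remark}
For $n=1$, estimate \eqref{main} gives the rate of \cite[Theorem 1.3]{LS} on all of $\R^d$ instead of on balls, although our constant, unlike theirs, is not explicit. Since $\Gamma_{3T}*u_0$ has integral one, \eqref{main} also controls the normalized filter in total variation under the original measure $\mathbb P$. Indeed, abbreviate $u=u(T,\cdot)$ and $u_{V_n}=u_{V_n}(T,\cdot)$. Both are nonnegative, and $|u|_1$ is the density of $\mathbb P$ with respect to $\mathbb P_1$ on $\sigma(Y_s,s\le T)$. Hence
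\begin{align*}
\E\Big|\frac{u}{|u|_1}-\frac{u_{V_n}}{|u_{V_n}|_1}\Big|_1\le2\,\E_1|u-u_{V_n}|_1\le2C\Big(Te^{-(1-\varepsilon)\pi\sqrt{n/2}}+\frac{T^2}{n^{3/2}}\Big).
\end{align*}
The number $n$ measures the information taken from the observation. We make no claim about the cost of solving \eqref{kolm} numerically.
\end{remark}

\begin{remark}
The two terms in \eqref{main} have different origins. As noted in \cite{LS} for $n=1$, the variable $u_V(T,x)$ is a conditional expectation of $u(T,x)$, so its error can be studied chaos by chaos, as in \cite{LMR}. The proof in \cite{LS} estimates the error along each path of an auxiliary diffusion. We average over these paths first, which produces much smoother functions of time. After the constant $h(x)$ is subtracted from the sensor, only the first chaos contributes at order $T$. Its kernel is holomorphic between $0$ and $T$, with at worst square root singularities at these two points. All the other chaoses together contribute at order $T^2$, and their kernels have corners on the diagonals, which accounts for $n^{-3/2}$.

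The approximation of endpoint singularities at a root-exponential rate goes back to Newman \cite{Newman}. The nodes \eqref{nodes} are a variant of those of Ganelius \cite{Ganelius}, and Lemmas \ref{ganelius} and \ref{rational} adapt to our setting the interpolation technique developed there and in \cite{TOS}. Polynomials are combined with exponentially clustered rational functions, for another purpose, in \cite{HHT}. The use of conditional expectations to obtain lower bounds is due to Clark and Cameron \cite{CC}.
\end{remark}

\section{Proof of Theorem \ref{upper}}

We fix $x\in\R^d$ and $T\in(0,1]$. The letter $C$ denotes constants that may change from line to line and depend only on the quantities listed in the theorem. The bracket $\langle\psi,\phi\rangle=\int\psi\phi$ is bilinear, also for complex functions.

Put $c:=\cL^\star1$, which is a bounded function. On an auxiliary probability space with expectation $\hat\E$, let $\xi$ be the diffusion with generator $\cL^\star-c$ started at $x$. Set
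\begin{align*}
Z_t:=u_0(\xi_t)e^{\int_0^tc(\xi_r)dr},\qquad f(s):=h(\xi_{T-s}),\qquad\cE(\varphi):=e^{\int_0^T\varphi(s)dY_s-\frac12|\varphi|_2^2}.
\end{align*}
As in \cite{LS}, we start from the representation of the solution to \eqref{zakai} given in \cite[formula (2.9)]{BDPV} (see also \cite{Kunita}),
\begin{align}\label{FKu}
u(T,x)=\hat\E[Z_T\,\cE(f)],
\end{align}
and from the Feynman--Kac solution of \eqref{kolm},
\begin{align}\label{FKv}
v(t,x,y)=\hat\E\Big[Z_t\exp\Big(-\frac12\Big|y-\int_0^te(s)h(\xi_{t-s})ds\Big|^2\Big)\Big].
\end{align}
Let $\Pi$ be the orthogonal projection of $L^2(0,T)$ onto $V$. We expand the square in \eqref{FKv} and use that $\int_0^T(f-\Pi f)dY$ is independent of $\eta$. This gives
\begin{align}\label{cond}
u_V(T,x)=\hat\E[Z_T\,\cE(\Pi f)]=\E_1[u(T,x)\,|\,\eta].
\end{align}

From now on $V=V_n$. Put $h_0:=h(x)$, $g:=h-h_0$ and $\tilde f:=f-h_0$. Since $V$ contains the constants, $\Pi f=h_0+\Pi\tilde f$. Therefore
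\begin{align*}
u(T,x)-u_V(T,x)=\cE(h_0)\,(D\circ\tau),\qquad D:=\hat\E\big[Z_T\big(\cE(\tilde f)-\cE(\Pi\tilde f)\big)\big],
\end{align*}
where $\tau$ replaces the path $Y_t$ by $Y_t-h_0t$. By the Cauchy--Schwarz inequality and the Cameron--Martin theorem,
\begin{align*}
\E_1|u(T,x)-u_V(T,x)|^q&\le\E_1[\cE(h_0)^{2q-1}]^{1/2}\,\E_1[\cE(h_0)|D\circ\tau|^{2q}]^{1/2}\le C\|D\|_{2q}^q.
\end{align*}
Let $I_k$ be the $k$-fold Wiener--It\^o integral with respect to $Y$ on $[0,T]$. The expansion $\cE(\varphi)=\sum_kI_k(\varphi^{\otimes k})/k!$ yields
\begin{align*}
D=\sum_{k\ge1}\frac1{k!}I_k(K_k-\Pi^{\otimes k}K_k),\qquad K_k(t_1,\dots,t_k):=\hat\E\Big[Z_T\prod_{i=1}^kg(\xi_{T-t_i})\Big].
\end{align*}
Each $K_k$ is symmetric and continuous on $[0,T]^k$. On the $k$-th chaos we have $\|\cdot\|_{2q}\le(2q-1)^{k/2}\|\cdot\|_2$ by hypercontractivity \cite[Chapter 5]{Janson}. Moreover $I-\Pi^{\otimes k}\le\sum_{i=1}^k(I-\Pi_i)$, where the commuting projections $\Pi_i$ act as $\Pi$ on the $i$-th variable. Consequently
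\begin{align}\label{reduction}
\|u(T,x)-u_V(T,x)\|_q\le\sum_{k\ge1}\frac{C^k}{\sqrt{k!}}\,|(I-\Pi_1)K_k|_2.
\end{align}
It remains to approximate $K_k$ as a function of a single variable. For this we need some bounds on the heat kernel.

Let $P_t$ be the semigroup generated by $\cL^\star$, with kernel $p_t(z,z')$, and let $P_t^\star$ be its transpose, generated by $\cL$. With $\tilde b_i:=\frac12\sum_j\partial_ja_{ij}-b_i$, the associated form on $H^1(\R^d)$ is
\begin{align*}
\fa(\psi,\phi):=\int\nabla\psi\cdot\Big(\frac12a\nabla\phi+\tilde b\,\phi\Big).
\end{align*}
It equals $-\langle\psi,\cL^\star\phi\rangle$ when $\phi$ is in the $L^2$ domain of $\cL^\star$, and $-\langle\cL\psi,\phi\rangle$ when $\psi$ is in the $L^2$ domain of $\cL$. We measure functions pointwise by
\begin{align*}
\cN\phi:=|\phi|+\sqrt T\,|\nabla\phi|.
\end{align*}

\begin{lemma}\label{heat}
Let $S$ stand for $P$ or $P^\star$, and let $\vartheta$ be as in \eqref{param}. Then $S$ extends to a holomorphic semigroup on $L^2(\R^d)$ in the half plane $\operatorname{Re}\zeta>0$. There is $\kappa$ such that for $0<|\zeta|\le T$ with $|\arg\zeta|\le\vartheta$, and for $\phi\in L^2(\R^d)$ or $\phi=\delta_x$,
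\begin{align}\label{smoothing}
|S_\zeta\phi|\le C\,\Gamma_{|\zeta|}*|\phi|,\qquad\cN(S_\zeta\phi)\le C\sqrt{T/|\zeta|}\;\Gamma_{|\zeta|}*|\phi|.
\end{align}
Moreover, for $0<t\le T$ and $\phi\in H^1(\R^d)$,
\begin{align}\label{preserve}
\cN(S_t\phi)+t\,\cN(\partial_tS_t\phi)\le C\,\Gamma_t*\cN\phi.
\end{align}
\end{lemma}

\begin{proof}
We first show that, for $0<|\zeta|\le2$ and $|\arg\zeta|\le\vartheta$,
\begin{align}\label{gauss}
|p_\zeta(z,z')|+|\zeta|^{1/2}\big(|\nabla_zp_\zeta(z,z')|+|\nabla_{z'}p_\zeta(z,z')|\big)\le C|\zeta|^{-d/2}e^{-|z-z'|^2/(C|\zeta|)}.
\end{align}
For real $\zeta$ this is the classical Gaussian bound on the fundamental solution of a uniformly parabolic equation with bounded H\"older coefficients and on its gradient \cite[Chapter 6, Section 4]{Friedman}, applied to both $\cL^\star$ and $\cL$.

For complex $\zeta$ we recall the standard argument of Davies; see \cite{Davies,AE}. Let $E_\lambda$ be multiplication by $e^{\lambda\cdot z}$, $\lambda\in\R^d$. The semigroup $E_\lambda P_tE_{-\lambda}$ is associated with the form $\fa_\lambda(\psi,\phi)=\fa(E_\lambda\psi,E_{-\lambda}\phi)$, and
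\begin{align*}
\Big|\fa_\lambda(\bar\phi,\phi)-\frac12\int\nabla\bar\phi\cdot a\nabla\phi\Big|\le C(1+|\lambda|)|\phi|_2|\nabla\phi|_2+C(1+|\lambda|^2)|\phi|_2^2.
\end{align*}
As $a$ is real, symmetric and uniformly elliptic, the integral is real and at least $|\nabla\phi|_2^2/C$. Hence $\operatorname{Re}(e^{i\alpha}\fa_\lambda(\bar\phi,\phi))\ge-C(1+|\lambda|^2)|\phi|_2^2$, uniformly for $\alpha$ in a compact subset of $(-\pi/2,\pi/2)$. So the semigroup is holomorphic in the right half plane, and on each closed subsector the $L^2$ operator norm of $E_\lambda P_\zeta E_{-\lambda}$ is at most $e^{C(1+|\lambda|^2)|\zeta|}$. For $0<2t<\operatorname{Re}\zeta$ we have
\begin{align*}
p_\zeta(z,z')=\big\langle E_{-\lambda}p_t(z,\cdot),\,(E_\lambda P_{\zeta-2t}E_{-\lambda})E_\lambda p_t(\cdot,z')\big\rangle.
\end{align*}
This shows that $p_\zeta$ and its gradients are holomorphic in $\zeta$. Taking $t=\operatorname{Re}\zeta/4$ and using the real case, we bound the left side of \eqref{gauss} by $C|\zeta|^{-d/2}e^{C|\lambda|^2|\zeta|-\lambda\cdot(z-z')}$. Minimizing over $\lambda$ proves \eqref{gauss}.

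By Cauchy's formula on the circle $|\zeta-t|=t/2$, the kernel $t\partial_tp_t$ satisfies the same bound as $p_t$ for $t\le1$. We fix $\kappa$ so large that these bounds are at most $C\Gamma_{|\zeta|}(z-z')$ and $C\Gamma_t(z-z')$, respectively. This proves \eqref{smoothing}, as well as the part of \eqref{preserve} without gradients.

Now let $Q(z,z')$ be the gradient in $z$ of the kernel of $S_t$ or of $t\partial_tS_t$, so that $|Q(z,z')|\le Ct^{-1/2}\Gamma_t(z-z')$. We have
\begin{align}\label{one}
P_t^\star1=1,\qquad P_t1=1+\int_0^tP_rc\,dr,\qquad|\nabla P_rc|\le Cr^{-1/2},
\end{align}
and so $|\int Q(z,z')dz'|\le C$ in every case. Subtracting from $\phi$ the number $\mu:=(\Gamma_t*\phi)(z)$, we obtain
\begin{align*}
\Big|\int Q(z,z')\phi(z')dz'\Big|\le\frac C{\sqrt t}\int\Gamma_t(z-z')|\phi(z')-\mu|\,dz'+C|\mu|.
\end{align*}
By the Gaussian Poincar\'e inequality in $L^1$ \cite[Chapter 2]{Pisier}, the last integral is at most $C\sqrt t\,(\Gamma_t*|\nabla\phi|)(z)$. Multiplying by $\sqrt T\le1$ gives \eqref{preserve}.
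\end{proof}

The next lemma contains the regularity in time on which the theorem rests. We abbreviate $m:=(\Gamma_{3T}*u_0)(x)$ and introduce the lens
\begin{align*}
\Lambda:=\{z\in\mathbb C\setminus\{0,1\}:\ |\arg z|+|\arg(1-z)|<\vartheta\}.
\end{align*}
It is convex, it is bounded by two circular arcs joining $0$ and $1$, and it lies in the disc with diameter $[0,1]$. The function $w$ maps it conformally onto the strip $|\operatorname{Im}w|<\vartheta$.

\begin{lemma}\label{kernels}\quad
\begin{enumerate}
\item[(i)] The function $F(z):=K_1(Tz)$ extends holomorphically to $0<\operatorname{Re}z<1$, and
\begin{align*}
|F'(z)|\le\frac{Cm\sqrt T}{|z(1-z)|^{1/2}},\qquad z\in\overline\Lambda\setminus\{0,1\}.
\end{align*}
\item[(ii)] Let $k\ge2$, $0=t_0<t_1<\dots<t_k=T$ and $\Sigma:=\{t_0/T,\dots,t_k/T\}$. The function $F(s):=K_k(Ts,t_1,\dots,t_{k-1})$ is of class $C^2$ on $[0,1]\setminus\Sigma$, where it satisfies
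\begin{align*}
|F'(s)|+\dist(s,\Sigma)\,|F''(s)|\le\frac{C^kmT}{\sqrt{s(1-s)}}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g(x)=0$, we have $\cN(g\phi)\le G\,\cN\phi$ almost everywhere, where
\begin{align*}
G(z):=\min\big\{2|h|_\infty+L,\ L(\sqrt T+|z-x|)\big\}.
\end{align*}
Also $|\fa(\psi,\phi)|\le CT^{-1}\int\cN\psi\,\cN\phi$. Therefore the form $\fb(\psi,\phi):=\fa(\psi,g\phi)-\fa(g\psi,\phi)$ satisfies
\begin{align}\label{form}
|\fb(\psi,\phi)|\le\frac CT\int G\,\cN\psi\,\cN\phi,\qquad\psi,\phi\in H^1(\R^d).
\end{align}
Let $\beta$ be a Brownian motion on the auxiliary space, started at $x$, with transition density $\Gamma_t$. Suppose that $0\le r\le t$ and $T\le t\le2T$. Then $\hat\E[|\beta_r-x|^2\,|\,\beta_t]\le|\beta_t-x|^2+CT$ and $(T+|z|^2)\Gamma_t(z)\le CT\,\Gamma_{3T}(z)$. Hence
\begin{align}\label{moment}
\hat\E\big[(T+|\beta_r-x|^2)\,u_0(\beta_t)\big]\le CmT.
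\end{align}

We begin with (ii). For $t_j<t<t_{j+1}$ the Markov property gives $K_k(t,t_1,\dots,t_{k-1})=\langle\psi_t,g\phi_t\rangle$, where $g$ acts by multiplication and
\begin{align*}
\phi_t:=P_{t-t_j}\,g\,P_{t_j-t_{j-1}}\cdots g\,P_{t_1}u_0,\qquad
\psi_t:=P^\star_{t_{j+1}-t}\,g\,P^\star_{t_{j+2}-t_{j+1}}\cdots g\,P^\star_{T-t_{k-1}}\delta_x.
\end{align*}
It is understood that $\phi_t=P_tu_0$ if $j=0$ and $\psi_t=P^\star_{T-t}\delta_x$ if $j=k-1$. Both $u_0$ and $P_r^\star\delta_x$, $r>0$, belong to $L^2$, and the semigroups are holomorphic. So $\phi_t$ and $\psi_t$ are smooth functions of $t\in(t_j,t_{j+1})$ with values in the domains of the generators, and hence in $H^1$. From $\partial_t\phi_t=\cL^\star\phi_t$ and $\partial_t\psi_t=-\cL\psi_t$ we get
\begin{align}\label{derivatives}
\partial_t\langle\psi_t,g\phi_t\rangle=\fb(\psi_t,\phi_t),\qquad
\partial_t^2\langle\psi_t,g\phi_t\rangle=\fb(\partial_t\psi_t,\phi_t)+\fb(\psi_t,\partial_t\phi_t).
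\end{align}
Define $\phi_t^+$ and $\psi_t^+$ like $\phi_t$ and $\psi_t$, with $g$ replaced by $G$ and with each $P_r$ or $P_r^\star$ replaced by convolution with $\Gamma_r$. We claim that
\begin{align}\label{major}
\begin{split}
\cN\phi_t+(t-t_j)\,\cN(\partial_t\phi_t)&\le C^k\sqrt{T/t}\;\phi_t^+,\\
\cN\psi_t+(t_{j+1}-t)\,\cN(\partial_t\psi_t)&\le C^k\sqrt{T/(T-t)}\;\psi_t^+.
\end{split}
\end{align}
Put $r:=(t-t_j)/2$. The expression for $\phi_{t-r}$ contains at most $k$ semigroup factors, whose times add up to $t-r\ge t/2$. One of these times is thus at least $t/(2k)$. We apply the second bound in \eqref{smoothing} to that factor, the first bound in \eqref{smoothing} to the factors on its right, and \eqref{preserve} to those on its left. The result is $\cN\phi_{t-r}\le C^k\sqrt{2kT/t}\,\phi^+_{t-r}$. We then apply \eqref{preserve} once more, with time $r$, and use $\Gamma_r*\phi^+_{t-r}=\phi_t^+$. This proves the first line of \eqref{major}, and the second is proved in the same way.

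Combining \eqref{form}, \eqref{derivatives} and \eqref{major} at $t=Ts$ gives
\begin{align*}
|F'(s)|+\dist(s,\Sigma)|F''(s)|&\le\frac{C^k}{\sqrt{s(1-s)}}\int G\,\psi_t^+\phi_t^+\\
&=\frac{C^k}{\sqrt{s(1-s)}}\,\hat\E\Big[u_0(\beta_T)\,G(\beta_{T-t})\prod_{i=1}^{k-1}G(\beta_{T-t_i})\Big].
\end{align*}
We bound $k-2$ of the factors $G$ by a constant. For the other two we use $G(z)G(z')\le C(2T+|z-x|^2+|z'-x|^2)$ and \eqref{moment}. This proves (ii).

For (i), put $\phi_\zeta:=P_\zeta u_0$ and $\psi_\zeta:=P^\star_{T-\zeta}\delta_x$. Then $K_1(\zeta)=\langle\psi_\zeta,g\phi_\zeta\rangle$ is holomorphic for $0<\operatorname{Re}\zeta<T$, with derivative $\fb(\psi_\zeta,\phi_\zeta)$. If $\zeta=Tz$ with $z\in\overline\Lambda\setminus\{0,1\}$, then \eqref{smoothing} applies at both $\zeta$ and $T-\zeta$. By \eqref{form},
\begin{align*}
|F'(z)|\le\frac C{|z(1-z)|^{1/2}}\,\hat\E\big[G(\beta_{|T-\zeta|})\,u_0(\beta_{|T-\zeta|+|\zeta|})\big].
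\end{align*}
Here $T\le|T-\zeta|+|\zeta|\le2T$ and $G\le CT^{-1/2}(T+|\cdot-x|^2)$, so \eqref{moment} gives (i).
\end{proof}

We turn to the approximation of functions with these two kinds of regularity. Polynomials are enough for the second kind.

\begin{lemma}\label{poly}
Let $\Sigma\subset[0,1]$ consist of $k+1$ points, including $0$ and $1$. Let $F$ be continuous on $[0,1]$ and of class $C^2$ off $\Sigma$, with $|F'(s)|+\dist(s,\Sigma)|F''(s)|\le(s(1-s))^{-1/2}$. For every $M\ge1$, the distance in $L^2(0,1)$ from $F$ to the polynomials of degree less than $M$ is at most $C\sqrt k\,M^{-3/2}$.
\end{lemma}

\begin{proof}
Put $s(\theta):=(1-\cos\theta)/2$ and $H(\theta):=F(s(\theta))$ for $\theta\in\R$. Since $|s'|=\sqrt{s(1-s)}$, the even periodic function $H$ is $1$-Lipschitz. Let $\rho(\theta)$ be the distance from $\theta$ to $s^{-1}(\Sigma)$. This set contains $\pi\mathbb Z$ and has $2k$ points in each period. In particular $|s'|\ge\rho/\pi$. By concavity of the sine on $[0,\pi]$, we have $|s'(\theta')|\ge|s'(\theta)|/2$ whenever $|\theta'-\theta|\le\rho(\theta)/2$. Hence $\dist(s,\Sigma)\ge\rho|s'|/4$, and
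\begin{align*}
|H''|\le\frac{|s'|}{\dist(s,\Sigma)}+\frac1{2|s'|}\le\frac6\rho.
\end{align*}
For $\delta>0$, the quantity $|H(\theta+\delta)-2H(\theta)+H(\theta-\delta)|$ is therefore at most $2\delta$ everywhere, and at most $12\delta^2/\rho(\theta)$ where $\rho(\theta)\ge2\delta$. The integral of its square over a period is at most $Ck\delta^3$.

Write $H(\theta)=\sum_{j\ge0}\alpha_j\cos j\theta$. Parseval's identity gives $\sum_j\alpha_j^2\sin^4(j\delta/2)\le Ck\delta^3$. The choice $\delta=\pi/(2N)$ yields $\sum_{N\le j<2N}\alpha_j^2\le CkN^{-3}$, and summing over $N=M,2M,4M,\dots$ we find $\sum_{j\ge M}\alpha_j^2\le CkM^{-3}$. The lemma follows, because $\cos j\theta$ is a polynomial of degree $j$ in $s(\theta)$ and $|s'|\le1$.
\end{proof}

For the first kind we need estimates on the product in \eqref{blaschke}. The second one will be used in Section \ref{seclower}.

\begin{lemma}\label{ganelius}
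Let $\vartheta\in[1,\pi/2]$ and $J\ge1$, let $\ell$ and $w_j$ be given by \eqref{nodes}, and put $\chi(r):=-\log\tanh(\pi r/(4\vartheta))$. There is an absolute constant $C$ such that, for all $w\in\R$ and $1\le|i|\le J$,
\begin{align}
\sum_j\chi(|w-w_j|)&\ge(\ell-|w|)_+-C\log\ell,\label{G1}\\
\sum_{j\ne i}\chi(|w_i-w_j|)&\le\ell-|w_i|+C\log\ell.\label{G2}
\end{align}
\end{lemma}

\begin{proof}
Note that $\ell>2$. The function $\varrho(w):=(\ell-|w|)_+/(\pi\vartheta)$ is even, $1$-Lipschitz and at most $\ell$. It satisfies $\int_0^\infty\varrho=J$ and $\int_{w_j}^\infty\varrho=j-1$ for $j\ge1$. Hence distinct nodes are at least $1/\ell$ apart, and the number of nodes in any interval differs from the integral of $\varrho$ over that interval by at most $2$. Thus $\nu(w,r):=\#\{j:|w-w_j|<r\}$ satisfies
\begin{align*}
|\nu(w,r)-2r\varrho(w)|\le r^2+2.
\end{align*}
The function $\chi$ decreases to zero, $|\chi'(r)|\le1/r$, and $\chi'$ decays exponentially. Since $\int_0^\infty\log\coth r\,dr=\pi^2/8$, we also have $\int_0^\infty2r|\chi'(r)|dr=2\int_0^\infty\chi=\pi\vartheta$. It follows that
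\begin{align*}
\Big|\int_{1/\ell}^\infty\nu(w,r)|\chi'(r)|dr-(\ell-|w|)_+\Big|\le\frac{2\varrho(w)}\ell+\int_0^\infty r^2|\chi'(r)|dr+2\chi(1/\ell)\le C\log\ell.
\end{align*}
The sum in \eqref{G1} equals $\int_0^\infty\nu(w,r)|\chi'(r)|dr$. By the separation of the nodes, the sum in \eqref{G2} equals $\int_{1/\ell}^\infty(\nu(w_i,r)-1)|\chi'(r)|dr$. Both inequalities follow.
\end{proof}

\begin{lemma}\label{rational}
Let $\vartheta\in[1,\pi/2)$ and $J\ge1$. Let $F$ be holomorphic in $0<\operatorname{Re}z<1$ and real on $(0,1)$, with $|F'(z)|\le|z(1-z)|^{-1/2}$ on $\overline\Lambda\setminus\{0,1\}$. The distance in $L^2(0,1)$ from $F$ to the span of $1$, $s$ and the functions $r_j$ is at most $C\ell^Ce^{-\ell}$, where $C$ depends only on $\vartheta$.
\end{lemma}

\begin{proof}
By integrating $F'$ we see that $F$ extends continuously to $\overline\Lambda$, and that $F_0(z):=F(z)-(1-z)F(0)-zF(1)$ satisfies $|F_0(z)|\le C|z(1-z)|^{1/2}$ there. The function $\cB$ is holomorphic near $\overline\Lambda\setminus\{0,1\}$, and its zeros in this set are the simple zeros $s_j$. Since $|\tanh|=1$ on the lines with imaginary part $\pm\pi/4$, we have $|\cB|=1$ on the two boundary arcs. Also $|\cB|\to1$ at the corners $0$ and $1$.

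Let $s\in(0,1)$ be different from the $s_j$. The residue theorem gives
\begin{align*}
F_0(s)-\sum_j\frac{F_0(s_j)}{s_j(1-s_j)\cB'(s_j)}\,r_j(s)=\frac{s(1-s)\cB(s)}{2\pi i}\int_{\partial\Lambda}\frac{F_0(z)\,dz}{z(1-z)\cB(z)(z-s)}.
\end{align*}
Its use is justified by cutting off the corners with arcs of radius $\delta$, which contribute $O(\sqrt\delta)$.

Suppose that $s\le1/2$. By convexity $\dist(s,\partial\Lambda)\ge s/C$, so $|z-s|\ge(|z|+s)/C$ on $\partial\Lambda$. The modulus of the integral is then at most
\begin{align*}
C\int_{\partial\Lambda}\frac{|dz|}{|z(1-z)|^{1/2}(|z|+s)}\le\frac C{\sqrt s}.
\end{align*}
The case $s\ge1/2$ is symmetric. The left side of the residue formula is thus bounded by $C\sqrt{s(1-s)}\,|\cB(s)|$. In the variable $w=w(s)$ we have $ds=s(1-s)dw$ and $s(1-s)\le e^{-|w|}$. By \eqref{G1},
\begin{align*}
\int_0^1s(1-s)\cB(s)^2ds\le\ell^C\int_\R e^{-2|w|-2(\ell-|w|)_+}dw=\ell^C(2\ell+1)e^{-2\ell},
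\end{align*}
which proves the lemma.
\end{proof}

We can now estimate the series \eqref{reduction}. By \eqref{param}, $M\ge\varepsilon n/2$ and $\ell\ge(1-\varepsilon/2)\pi\sqrt{n/2}-\pi$. If $n\ge4/\varepsilon$, then $M\ge2$ and $J\ge1$, and Lemmas \ref{kernels}(i) and \ref{rational} give
\begin{align}\label{first}
|(I-\Pi)K_1|_2\le\sqrt T\cdot Cm\sqrt T\,\ell^Ce^{-\ell}\le CmTe^{-(1-\varepsilon)\pi\sqrt{n/2}}.
\end{align}
The first factor $\sqrt T$ comes from rescaling the time interval. If $n<4/\varepsilon$, the final bound in \eqref{first} still holds with a larger $C$, because $V$ contains the constants and the oscillation of $K_1$ is at most $Cm\sqrt T$ by Lemma \ref{kernels}(i).

For $k\ge2$ we apply Lemmas \ref{kernels}(ii) and \ref{poly} in the first variable. By the symmetry of $K_k$, this is possible for almost every value of the other $k-1$ variables. Integrating over these, we obtain
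\begin{align}\label{higher}
|(I-\Pi_1)K_k|_2\le T^{k/2}\,C^kmT\,M^{-3/2}\le C^km\,T^2n^{-3/2}.
\end{align}
Since $\sum_kC^k/\sqrt{k!}<\infty$, inserting \eqref{first} and \eqref{higher} in \eqref{reduction} proves \eqref{main}.

Finally, let $h\in C_b^2(\R^d)$ and let $u_0$ be Lipschitz. An integration by parts shows that
\begin{align*}
\fb(\psi,\phi)=-\int\psi\Big(a\nabla h\cdot\nabla\phi+\Big(\frac12\operatorname{div}(a\nabla h)+\tilde b\cdot\nabla h\Big)\phi\Big).
\end{align*}
Take $\zeta$, $\phi_\zeta$ and $\psi_\zeta$ as in the proof of Lemma \ref{kernels}(i). Then $|\psi_\zeta|_1+|\phi_\zeta|_\infty\le C'$ by \eqref{smoothing}. Moreover
\begin{align*}
\nabla\phi_\zeta(z)=\int\nabla_zp_\zeta(z,z')\big(u_0(z')-u_0(z)\big)dz'+u_0(z)\nabla P_\zeta1(z).
\end{align*}
Both terms are bounded by \eqref{gauss}, since the formula for $P_t1$ in \eqref{one} extends to complex times by analytic continuation. Hence $|K_1'(\zeta)|\le C'$, uniformly in $x$, and Lemma \ref{kernels}(i) holds with $C'T$ in place of $Cm\sqrt T$. This replaces $CmT$ by $C'T^{3/2}$ in \eqref{first} and proves \eqref{smooth}. \qed

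\section{Proof of Theorem \ref{lower} and Corollary \ref{cor}}\label{seclower}

Here $\cL^\star=\frac12\partial_z^2$, $x=0$, and $\xi$ is a standard Brownian motion. Fix $e\in L^2(0,T)^n$. Let $V$ be the span of its components and $\Pi$ the projection onto $V$, and let $\Delta$ be the supremum over $\mathcal M$ that appears in the definition of $\err_n(T)$. For bounded measurable $h$ and $u_0$ put
\begin{align*}
K_k^{h,u_0}(t_1,\dots,t_k):=\hat\E\Big[u_0(\xi_T)\prod_{i=1}^kh(\xi_{T-t_i})\Big].
\end{align*}
The best choice of $\Phi$ is the conditional expectation, and the second identity in \eqref{cond} holds for every $V$. For $(h,u_0)\in\mathcal M$ the chaos expansion therefore gives
\begin{align*}
\sum_{k\ge1}\frac1{k!}\big|(I-\Pi^{\otimes k})K_k^{h,u_0}\big|_2^2\le|u_0|_\infty^2\Delta^2.
\end{align*}
This inequality is homogeneous in $u_0$. By truncation and dominated convergence it extends to every bounded $u_0\ge0$. Splitting a signed $u_0$ into its positive and negative parts, we conclude that
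\begin{align}\label{test}
\big|(I-\Pi^{\otimes k})K_k^{h,u_0}\big|_2\le2\sqrt{k!}\,\Delta\qquad\text{whenever }|h|_\infty,\ L,\ |u_0|_\infty\le1.
\end{align}

We first use \eqref{test} with $k=2$. The kernels of the pairs $(h,u_0)=(\cos,1)$ and $(\sin,1)$ add up to
\begin{align*}
R(s,t):=\hat\E[\cos(\xi_{T-s}-\xi_{T-t})]=e^{-|s-t|/2}.
\end{align*}
The span of the functions $\sin(j\pi t/T)$, $1\le j\le2n$, contains $n$ orthonormal functions $\varphi_1,\dots,\varphi_n$ which are orthogonal to $V$. Extended by zero, they belong to $H^1(\R)$ and satisfy $|\varphi_i'|_2\le2\pi n/T$. The Fourier multiplier of convolution with $e^{-|t|/2}$ is $(\frac14+\omega^2)^{-1}$. By Plancherel's theorem and Jensen's inequality,
\begin{align*}
\langle R,\varphi_i\otimes\varphi_i\rangle\ge\frac1{\frac14+|\varphi_i'|_2^2}\ge\frac{T^2}{40n^2}.
\end{align*}
The functions $\varphi_i\otimes\varphi_i$ are orthonormal and orthogonal to $V\otimes V$. Bessel's inequality and \eqref{test} give
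\begin{align}\label{low2}
4\sqrt2\,\Delta\ge|(I-\Pi^{\otimes2})R|_2\ge\frac{T^2}{40\,n^{3/2}}.
\end{align}

We next use \eqref{test} with $k=1$, where $K_1^{h,u_0}(t)=P_{T-t}(hP_tu_0)(0)$. For $\lambda\ge1$ let
\begin{align*}
\omega:=\sqrt{2\lambda/T}\ge1,\qquad f_\lambda(s):=\lambda^{-1/2}e^{-\lambda s}.
\end{align*}
At $t=Ts$, the kernel of the pair $(\omega^{-1}\cos\omega z,\,1)$ equals $\omega^{-1}e^{-\omega^2(T-t)/2}=\sqrt{T/2}\,f_\lambda(1-s)$. The kernels of the pairs $(\omega^{-1}\cos\omega z,\,\cos\omega z)$ and $(\omega^{-1}\sin\omega z,\,\sin\omega z)$ add up to $\omega^{-1}e^{-\omega^2t/2}=\sqrt{T/2}\,f_\lambda(s)$. Let $\tilde V\subset L^2(0,1)$ be the space $V$ after rescaling time. Then \eqref{test} gives, with distances in $L^2(0,1)$,
\begin{align}\label{expdist}
\max\big\{\dist(f_\lambda,\tilde V),\ \dist(f_\lambda(1-\cdot),\tilde V)\big\}\le\frac{4\sqrt2\,\Delta}T,\qquad\lambda\ge1.
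\end{align}

Take $\vartheta=\pi/2$ and $J:=\max\{J_0,\lfloor n/2\rfloor+1\}$ in \eqref{nodes}, where the absolute constant $J_0$ is chosen below. Thus $\ell=\pi\sqrt J$. Put $\lambda_j:=\ell^2e^{w_j}$ for $1\le j\le J$. By the classical formula behind M\"untz's theorem \cite[Section 4.2]{BE}, the distance in $L^2(0,\infty)$ from $e^{-\lambda_is}$ to the span of the $e^{-\lambda_js}$, $j\ne i$, is
\begin{align*}
\frac1{\sqrt{2\lambda_i}}\prod_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}=\frac1{\sqrt{2\lambda_i}}\prod_{j\ne i}\tanh\frac{|w_i-w_j|}2.
\end{align*}
By \eqref{G2} the last product is at least $\ell^{-C}e^{w_i-\ell}$, since leaving out the negative nodes only increases it. So there is an absolute constant $C_1$ such that the distance in $L^2(0,\infty)$ from each $f_{\lambda_i}$ to the span of the other $f_{\lambda_j}$ is at least $\delta:=\ell^{-C_1}e^{-\ell}$.

Because $2J>n$, we can find real coefficients, the largest of which has modulus one, such that
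\begin{align*}
\Psi(s):=\sum_{j=1}^J\big(\alpha_jf_{\lambda_j}(s)+\alpha_j'f_{\lambda_j}(1-s)\big)
\end{align*}
is orthogonal to $\tilde V$ in $L^2(0,1)$. After a reflection of the interval we may suppose that $|\alpha_i|=1$ for some $i$. Each $f_{\lambda_j}$ has norm at most $e^{-\ell^2/2}$ in $L^2(1/2,\infty)$. Therefore
\begin{align*}
|\Psi|_{L^2(0,1)}\ge|\Psi|_{L^2(0,1/2)}\ge\Big|\sum_j\alpha_jf_{\lambda_j}\Big|_{L^2(0,\infty)}-2Je^{-\ell^2/2}\ge\delta-2Je^{-\ell^2/2}\ge\frac\delta2,
\end{align*}
provided that $J_0$ is large enough. On the other hand, \eqref{expdist} gives
\begin{align*}
|\Psi|_{L^2(0,1)}=\dist(\Psi,\tilde V)\le\frac{8\sqrt2\,J\Delta}T.
\end{align*}
Since $\ell\le\pi\sqrt{n/2}+C$, we arrive at
\begin{align}\label{low1}
\Delta\ge C^{-1}Tn^{-C}e^{-\pi\sqrt{n/2}}
\end{align}
with an absolute constant $C$. As $e$ was arbitrary, \eqref{low2} and \eqref{low1} prove Theorem \ref{lower}. \qed

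To deduce Corollary \ref{cor}, note that the constant in \eqref{main} is uniform over $\mathcal M$. The two theorems thus give, for every $\varepsilon\in(0,1/2]$,
\begin{align*}
\frac1{C_\varepsilon}\Big(Te^{-(1+\varepsilon)\pi\sqrt{n/2}}+\frac{T^2}{n^{3/2}}\Big)\le\err_n(T)\le C_\varepsilon\Big(Te^{-(1-\varepsilon)\pi\sqrt{n/2}}+\frac{T^2}{n^{3/2}}\Big).
\end{align*}
For fixed $n$ both sides have order $T$.

Let $1<r\le2$. If $\err_n(T)\le T^r$, the left inequality forces $(1+\varepsilon)\pi\sqrt{n/2}\ge(r-1)\log(1/T)-\log C_\varepsilon$. Conversely, if $(1-\varepsilon)^2\pi\sqrt{n/2}\ge(r-1)\log(1/T)$, then $n\to\infty$ as $T\to0$, and the right side is $o(T^r)$. Letting $\varepsilon\to0$ gives the stated asymptotics.

Let $r>2$. Then $\err_n(T)\le T^r$ forces $n^{3/2}\ge T^{2-r}/C_\varepsilon$. Conversely, $n^{3/2}\ge2C_\varepsilon T^{2-r}$ is sufficient for small $T$, because the exponential term is then $o(T^r)$. \qed

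\end{document}
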